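# Parity with a Margin Needs Exponentially Many Ridge Units, Whatever Their Shapes and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bengio, Delalleau and Le Roux (2005) proved that $d$-bit parity requires $2^{d-1}$ Gaussians of equal width centered on the cube, and observed that $d+1$ suffice once the centers are free. We show that this shortcut, and every other one based on a single layer of ridge functions, disappears when the bits are real numbers. Suppose that $\sum_{i\le k}\varphi_i(\langle w_i,x\rangle)$ has the sign of $x_1\cdots x_d$ at every point whose coordinates satisfy $1/6\le|x_j|\le1$. Then $k\ge2^{\Omega(d)}$. The weights are arbitrary reals, each $\varphi_i$ is an arbitrary locally bounded Borel function, and the output may be arbitrarily close to zero. The bound thus covers dot-product kernel machines and networks with one hidden layer, while two hidden layers need only $2d$ threshold units. We obtain the same conclusion for radial kernels of arbitrary shape, provided the centers are $2^{-cd}$-separated and have norm at most $2^{cd}$, for a small constant $c>0$. All the bounds concern classification without error.

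## 1 Introduction

A kernel classifier predicts the sign of

$$f(x)=b+\sum_{i=1}^k\alpha_iK(x,c_i),\tag{1}$$

where the centers $c_i$ are usually training examples. Most kernels in use depend either on $\langle x,c\rangle$ or on $\|x-c\|$. Eq. 1 is then a special case of one of the two forms

$$f(x)=\sum_{i=1}^k\varphi_i(\langle w_i,x\rangle),\tag{2}$$

$$f(x)=\sum_{i=1}^k\varphi_i(\|x-c_i\|).\tag{3}$$

We call the terms of eq. 2 **ridge units** and those of eq. 3 **radial units**. Throughout, the *profiles* $\varphi_i$ are Borel functions that are bounded on bounded sets. Nothing else is assumed about them. In particular, eq. 2 contains the networks with one hidden layer, even if each neuron has its own activation function.

Bengio, Delalleau and Le Roux (2005) argued that some functions have a short description and yet need exponentially many terms in eq. 1, however the coefficients are chosen. Their main example is parity on $\{0,1\}^d$, for Gaussians of one width centered on the cube (their Theorem 4.5). Their Remark 4.8 shows how much this example owes to its hypotheses: $d+1$ Gaussians placed on the diagonal solve the problem. Indeed, the single ridge unit $\cos(\pi\sum_jx_j)$ does. One may therefore ask whether a better kernel, or better centers, would remove the curse altogether.

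These shortcuts need the bits to be known almost exactly. Let us allow each bit to range over an interval:

$$X_d=\big([-1,-\tfrac16]\cup[\tfrac16,1]\big)^d,\qquad \operatorname{parity}(x)=\prod_{j=1}^d\operatorname{sign}(x_j).$$

We say that $f$ **solves real parity** if $\operatorname{parity}(x)f(x)>0$ for all $x\in X_d$. The two classes are compact and lie at distance $1/3$ from each other. Our main result is that solving real parity takes $2^{\Theta(d)}$ ridge units.

The idea is to average $f$ over sets on which its sign is known, and to arrange the averages in a matrix. The sign pattern forces this matrix to have large rank. We construct the averaging measures so that each unit contributes only a small rank.

The difficulty is that this must hold *exactly*. A profile may grow arbitrarily fast, and nearly parallel units may cancel to any precision, so no error term can be neglected. Rounding the weights does not help, since it moves different units by different amounts, which a perturbation of the input cannot in general imitate. The core of the paper is an exact construction whose cost does not depend on the angles between the $w_i$.

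## 2 Earlier Lower Bounds for Shallow Machines

### 2.1 Approximating Values

For squared error, parities are known to be hard for kernel methods (Simon et al., 2021; Hsu, 2025). When the first layer is also learned, exponential lower bounds for $L_2$ approximation begin with Eldan and Shamir (2016), who use a heavy-tailed distribution. Daniely (2017) and Safran, Reichman and Valiant (2024) treat compactly supported distributions under an exponential bound on the weights. The last of these papers uses a thickened inner product function, as we do. For recent depth separations in approximation, see (Safran, 2026; Bortolotto, Ganacim and Oliveira, 2026).

Such results do not bound the size of a classifier. For instance, the indicator of a ball is hard to approximate with one hidden layer (Safran and Shamir, 2017), although the sign of a sum of $d$ ridge units decides membership in the ball.

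### 2.2 Getting the Sign Right

The main tool here is the following theorem, where $\|M\|$ is the spectral norm.

**Theorem 2.1** (Forster, 2002). *Let $M$ be an $n\times n'$ matrix with entries $\pm1$. If a real matrix $A$ satisfies $A_{ij}M_{ij}>0$ for all $i,j$, then $\operatorname{rank}A\ge\sqrt{nn'}/\|M\|$.*

Forster et al. (2001) deduced exponential bounds for depth-two threshold circuits whose first layer has small integer weights, because such a unit has small rank. Mukherjee and Basu (2017) extended the method to ReLU networks, again with restrictions on the first layer. It also applies to sums of exponentials (Hansen and Podolskii, 2015). Tomar (2026) proves exponential bounds with unrestricted threshold gates in the first layer, when the output gate is not a threshold.

On a finite domain, no such bound can hold for arbitrary profiles and weights, since one ridge unit then computes any function. For real inputs, counting oscillations along a line (Bengio, Delalleau and Le Roux, 2005, Corollary 4.1; Telgarsky, 2016) requires special profiles. It also sees at most $d$ sign changes of real parity. Liu and Yang (2026) give unbounded parity classes in $\mathbb R^3$ that one hidden ReLU layer cannot separate, by studying the network at infinity.

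We know of no earlier superpolynomial bound for the sign of eq. 2, with unrestricted profiles and weights, on explicit compact classes separated by a constant margin.

## 3 Summary of the results

For an absolute constant $c>0$ and all large $d$, we prove the following.

- *Solving real parity takes at least $2^{cd}$ ridge units, whatever their profiles and weights* (Theorem 6.2). On the other hand, $2^{d-1}$ ridge units suffice, and so do $2d$ threshold units in two hidden layers.
- *For the inner product function, an exponential bound holds even if the classifier only has to be correct on balls of radius $2^{-cd}$ around the Boolean inputs* (Theorem 6.1).
- *Solving real parity takes at least $2^{cd}$ radial units, whatever their profiles, if the centers are $2^{-cd}$-separated and have norm at most $2^{cd}$* (Theorem 7.2). The kernels need not be local or positive definite.
- *For Gaussians, no condition on the centers or the widths is needed* (Corollary 4.3). This case follows quickly from Forster's theorem.

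## 4 From Parity to Matrices

Let $0<\tau\le1/4$. We say that $F:\mathbb R^m\times\mathbb R^m\to\mathbb R$ **solves $\mathrm{IP}(m,\tau)$** if

$$(-1)^{u\cdot v}F(x,x')>0\quad\text{whenever }u,v\in\{0,1\}^m,\ \|x-u\|\le\tau,\ \|x'-v\|\le\tau.$$

For $m=\lfloor d/2\rfloor$, define an affine map $\xi:\mathbb R^m\times\mathbb R^m\to\mathbb R^d$ by

$$\xi_{2j-1}=\tfrac38\big(\tfrac32-x_j-x_j'\big),\qquad \xi_{2j}=\tfrac7{12}+\tfrac38(x_j-x'_j),$$

with $\xi_d=1/2$ if $d$ is odd. The variables $x$ and $x'$ move $\xi$ in orthogonal subspaces. For every $c\in\mathbb R^d$ there are therefore $\bar c,\bar c'\in\mathbb R^m$ such that

$$\|\xi(x,x')-c\|^2=\tfrac9{32}\big(\|x-\bar c\|^2+\|x'-\bar c'\|^2\big)+\text{const}.\tag{4}$$

**Lemma 4.1.** *If $\|x-u\|\le1/72$ and $\|x'-v\|\le1/72$, every point within distance $1/96$ of $\xi(x,x')$ lies in $X_d$ and has parity $(-1)^{u\cdot v}$. In particular, if $f$ solves real parity, then $f\circ\xi$ solves $\mathrm{IP}(m,1/72)$.*

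*Proof.* The coordinates of $\xi(u,v)$ belong to $\{\frac9{16},\pm\frac3{16},\frac5{24},\frac7{12},\frac{23}{24},\frac12\}$. Each of these numbers stays in its interval when moved by at most $1/48$, and the allowed displacement is at most $\frac38\cdot\frac2{72}+\frac1{96}=\frac1{48}$. The negative coordinates are the $\xi_{2j-1}$ with $u_j=v_j=1$. □

**Lemma 4.2.** *Let $F(x,x')=\sum_{i\le k}\varphi_i(q_i(x)+q_i'(x'))$, with $q_i,q_i'$ continuous. Let $(\mu_u)$ and $(\mu'_v)$ be finite families of compactly supported probability measures. Suppose that, for each $i$, the laws of $q_i$ under the $\mu_u$ span a space of dimension at most $r$. Then the matrix $\big(\iint F\,d\mu_u\,d\mu'_v\big)_{u,v}$ has rank at most $kr$.*

*Proof.* The contribution of the $i$-th term to row $u$ is a linear function of the law of $q_i$ under $\mu_u$. □

The matrix $((-1)^{u\cdot v})_{u,v\in\{0,1\}^m}$ has orthogonal rows, and hence norm $2^{m/2}$. This already settles the Gaussian case.

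**Corollary 4.3.** *If $b+\sum_{i\le k}\alpha_i\exp(-\|x-c_i\|^2/\sigma_i^2)$ solves real parity, then $k+1\ge2^{\lfloor d/2\rfloor/2}$.*

*Proof.* By eq. 4, each term contributes rank at most one to the matrix $(f(\xi(u,v)))_{u,v}$. Apply Lemma 4.1 and Theorem 2.1. □

## 5 Measures with Few Projections

Fix $m\ge2$, $0<\tau\le1/4$ and $w_1,\dots,w_k\in\mathbb R^m$, and put

$$\kappa=k+m+\lceil1/\tau\rceil.$$

All constants implied by $O(\cdot)$ are absolute. Our goal is Proposition 5.4, which supplies the measures needed in Lemma 4.2 with $r=\kappa^{O(1)}$.

We will often use the following **slab estimate**. A uniform point of a ball of radius $\rho$ in $\mathbb R^n$ lies within distance $s$ of a given hyperplane with probability at most $2\sqrt n\,s/\rho$.

### 5.1 Coordinates

A zero vector $w_i$ always gives the same projection, and parallel vectors give the same projection up to dilation. We may thus assume that the $w_i$ are nonzero and pairwise non-parallel.

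By the slab estimate there is a unit vector $e$, parallel to no $w_i$, with $|\langle w_i,e\rangle|\ge\|w_i\|/\kappa^2$ for all $i$. Use orthonormal coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{m-1}$, with $t=\langle x,e\rangle$. After rescaling the $w_i$, the linear forms become

$$q_i(t,z)=t+\langle y_i,z\rangle,\qquad 0<\|y_i\|\le\kappa^2.$$

For $i\ne j$, the numbers $\theta_{ij}=\|y_i-y_j\|$ are positive, but they may be arbitrarily small.

For a bounded function $\nu(t,z)$ that vanishes for large $z$, write

$$R_y\nu(r)=\int\nu(r-\langle y,z\rangle,z)\,dz.$$

If $\nu$ is a probability density, then $R_{y_i}\nu$ is the density of $q_i$.

### 5.2 A System of Tubes

Consider a random point $x=u+(0,\zeta)$, where $u$ is a uniform vertex of the cube $\{0,1\}^m$ and $\zeta$ is uniform in the ball of radius $\tau/4$ in $\mathbb R^{m-1}$. Set

$$\ell=\tau/4,\qquad h=\ell/100,\qquad\omega_i(x)=\lfloor q_i(x)/h\rfloor.$$

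We say that $x$ has the $k$ **types** $(i,\omega_i(x))$. The number $T$ of possible types is at most $\kappa^{O(1)}$.

We first remove the rare types. As long as the remaining points of some type form a nonempty set of probability less than $1/(2T)$, delete those points. Each type is deleted at most once, so the set $\Omega$ that remains has probability at least $1/2$. Call a type *live* if it occurs in $\Omega$. The points of $\Omega$ of any given live type have probability at least $1/(2T)$.

The next lemma uses the variational argument of semi-discrete optimal transport (Aurenhammer, Hoffmann and Aronov, 1998).

**Lemma 5.1.** *There are a number $\gamma$ with $\kappa^{-O(1)}\le\gamma\le h/(2\kappa^2)$, and offsets $\beta_{i\omega}\in[\omega h,(\omega+1)h]$ for the live types, with the following property. Put $\lambda_i(x)=q_i(x)-\beta_{i,\omega_i(x)}$. For each live type $(j,\omega)$, with probability at least $1/(8T^2)$ the point $x$ lies in $\Omega$, has type $(j,\omega)$, and satisfies*

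$$\lambda_j(x)\ge\lambda_i(x)+\gamma\theta_{ij}\quad\text{for all }i\ne j.\tag{5}$$

*Proof.* Let $\delta=1/(4T^2)$. Over the box of allowed offsets, minimize

$$\Phi(\beta)=\mathbb E\big[1_\Omega\max(0,\lambda_1,\dots,\lambda_k)\big]+\delta\sum_{(i,\omega)}\beta_{i\omega}.$$

The $y_i$ are distinct and nonzero, so ties in the maximum have probability zero. Hence $\partial\Phi/\partial\beta_{j\omega}=\delta-p_{j\omega}$, where $p_{j\omega}$ is the probability that $x\in\Omega$ has type $(j,\omega)$ and that $\lambda_j$ attains the maximum.

At a minimizer, no offset is at the upper end of its interval, since there $p_{j\omega}=0$ and the derivative is positive. Every offset can thus be increased, which gives $p_{j\omega}\le\delta$ for every live type. The points of $\Omega$ at which some $\lambda_i$ is positive therefore have probability at most $T\delta=1/(4T)$.

If $\beta_{j\omega}$ were at the lower end of its interval, almost every point of $\Omega$ of that type would have $\lambda_j>0$. These points have probability at least $1/(2T)$, a contradiction. So the minimizer is interior, and $p_{j\omega}=\delta$ for all live types.

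Now fix $(j,\omega)$ and a live type $(i,\omega')$ with $i\neq j$. Given $u$, the inequality

$$|q_j(x)-\beta_{j\omega}-q_i(x)+\beta_{i\omega'}|<\gamma\theta_{ij}$$

puts $\zeta$ within distance $\gamma$ of a hyperplane. This has probability at most $8\kappa^2\gamma$. Take $\gamma=\min\{h/(2\kappa^2),\,\delta/(16T\kappa^2)\}$. Excluding these events for all $(i,\omega')$ costs at most $\delta/2$, and eq. 5 holds on what is left. □

Call a point as in Lemma 5.1 an *upper witness* for $(j,\omega)$. The same proof applies to the forms $-q_i$, with the same $\Omega$, types and $\gamma$. It gives offsets $\beta'_{i\omega}\in[\omega h,(\omega+1)h]$ and *lower witnesses*, which satisfy eq. 5 with $\lambda_i$ replaced by $\beta'_{i,\omega_i(x)}-q_i(x)$.

For each live type and each of the two kinds of witness, consider the set of vertices $u$ for which some $u+(0,\zeta)$ is such a witness. This defines at most $2T$ **witness sets** in $\{0,1\}^m$, each of density at least $1/(8T^2)$.

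Next, put

$$a=\gamma/4,\qquad N=2\kappa^2,\qquad D=2N.$$

Let $B$ be the probability density on $\mathbb R^{m-1}$ proportional to $(1-\|z\|^2/a^2)_+^{2D}$, and let $\chi=B*B$. A **tube** with index $j$, center $z_0$ and range $[s',s]$ is the function

$$\chi(z-z_0)\,1[s'\le q_j(t,z)\le s].$$

Its *ends* are $s'$ and $s$.

Suppose that $S\subset\{0,1\}^m$ meets every witness set. For each live type $(j,\omega)$, choose an upper and a lower witness whose vertices belong to $S$. Form two tubes with index $j$:

- the *upper tube*, with range $[\omega h-\ell/2,\ \beta_{j\omega}+\ell]$, centered at the $z$-coordinate of the upper witness;
- the *lower tube*, with range $[\beta'_{j\omega}-\ell,\ \omega h+\ell/2]$, centered at the $z$-coordinate of the lower witness.

The centers depend on $S$, but **the ends do not**.

**Lemma 5.2.** *Every tube is supported within distance $\tau$ of a vertex in $S$. Moreover, let $s$ be an end of a tube with index $j$ and center $z_0$, and let $i\ne j$. Then the interval*

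$$J_i=\{r:\ |r-s-\langle y_i-y_j,z_0\rangle|\le\gamma\theta_{ij}\}\tag{6}$$

*is contained in the range of a tube with index $i$.*

*Proof.* Let $x=(t_0,z_0)$ be the witness of the tube. On the tube, $\|z-z_0\|\le2a$ and $|t-t_0|\le\ell+h+2a\kappa^2$. The distance to the vertex is thus at most $\tau/4+\ell+3h<\tau$.

For the second claim, consider an upper tube, and write $\omega_i=\omega_i(x)$. The type $(i,\omega_i)$ is live. The interval $J_i$ has midpoint $q_i(x)+s-q_j(x)$ and radius $\gamma\theta_{ij}\le h$.

If $s=\beta_{j\omega_j}+\ell$, the midpoint equals $\beta_{i\omega_i}+\ell-(\lambda_j(x)-\lambda_i(x))$. By eq. 5, $\gamma\theta_{ij}\le\lambda_j(x)-\lambda_i(x)\le2h$. Hence $J_i\subset[\beta_{i\omega_i}+\ell-3h,\ \beta_{i\omega_i}+\ell]$, which lies in the range of the upper tube of $(i,\omega_i)$.

If $s=\omega_jh-\ell/2$, then $J_i$ lies within $2h$ of $\omega_ih-\ell/2$, hence in the range of the lower tube of $(i,\omega_i)$.

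The ends of a lower tube are handled in the same way, with upper and lower exchanged. □

### 5.3 Correcting the End of a Tube

Up to a null set, a tube is a difference of two *steps* $\chi(z-z_0)1[q_j\le s]$. The projection of a step on $q_i$ depends on $z_0$, and these projections span a space of infinite dimension. We will bring them into a small space by a correction that fits inside the other tubes.

We need Kergin interpolation (Kergin, 1980), in the form given by Micchelli and Milman (1980). Let $H$ be of class $C^p$ near a convex set containing the points $\bar y_0,\dots,\bar y_p$. Then the polynomial

$$\mathcal KH(y)=\sum_{l=0}^p\int_{\Sigma_l}\partial^lH\Big(\sum_{n=0}^l\rho_n\bar y_n\Big)[y-\bar y_0,\dots,y-\bar y_{l-1}]\,d\rho\tag{7}$$

agrees with $H$ at these points. Here $\partial^lH$ is the $l$-th derivative, viewed as a multilinear form, and $\Sigma_l$ is the simplex of probability vectors $(\rho_0,\dots,\rho_l)$, with uniform measure of mass $1/l!$. What matters for us is that eq. 7 never divides by a distance between the points.

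**Lemma 5.3.** *There are spaces $W_{ij}$ of functions on $\mathbb R$, of dimension $\kappa^{O(1)}$, with the following property. Let $\sigma=\chi(z-z_0)1[q_j\le s]$ with $\|z_0\|\le\kappa$. For $i\ne j$, let $z_i$ be any point with $\|z_i\|\le\kappa$, and let $J_i$ be as in eq. 6. Then there are functions $\nu_i$, $i\ne j$, such that*

$$|\nu_i(t,z)|\le\frac1{8T}\,\chi(z-z_i)\,1[q_i(t,z)\in J_i],\tag{8}$$

*and such that, for every $i$ including $i=j$,*

$$R_{y_i}\Big(\sigma-\sum_{l\ne j}\nu_l\Big)(\,\cdot+s)\in W_{ij}.$$

*The spaces $W_{ij}$ do not depend on $s$, $z_0$ or the $z_i$.*

*Proof.* Take $q_j-s$ as the new coordinate $t$. This replaces $y_i$ by $y_i-y_j$, so we may assume that $y_j=0$ and $s=0$. Let $W_{jj}$ be spanned by $R_0\sigma=1[r\le0]$.

Let $\eta=\kappa^{-C}$, where the absolute constant $C$ will be chosen last. It will be large enough that $6\kappa^2\eta\le a$. Until that choice, *the implied constants do not depend on $C$*.

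**Clusters.** Join two indices $i,l\ne j$ if $\|y_i-y_l\|\le\eta\max(\|y_i\|,\|y_l\|)$. Let $A$ be a connected component of this graph. Fix a representative $i_A\in A$, and write $y_A$ and $z_A$ for $y_{i_A}$ and $z_{i_A}$.

We will construct one function $\nu=\nu_{i_A}$ that corrects the projections for all $i\in A$ and has zero projection for all $i\notin A$. Doing this for each component, and setting the other $\nu_i$ to zero, proves the lemma.

Dividing $t$ and all the $y_i$ by $\|y_A\|$ only dilates the projections and the intervals $J_i$. We may therefore assume that $\|y_A\|=1$. Along an edge, norms change by a factor of at most $1/(1-\eta)$, and $(1-\eta)^{-k}\le2$. It follows that the $y_i$ with $i\in A$ lie in the ball

$$Y=\{y:\|y-y_A\|\le2\kappa\eta\},$$

on which $1/2\le\|y\|\le2$. It also follows that

$$\|y_i-y_l\|\ge\eta/2\qquad(i\in A,\ l\notin A),\tag{9}$$

and this includes $l=j$.

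**The space $W_{ij}$.** Let $g$ be the probability density on $\mathbb R$ proportional to $(1-r^2)_+^{2D+(m-2)/2}$, and let $G(r)=\int_r^\infty g$. If $Z$ has density $B$, then $\langle y,Z\rangle$ has tail function $G_y(r)=G(r/(a\|y\|))$ and density $g_y=-G_y'$. Since $\chi=B*B$,

$$R_y\sigma(r)=(g_y*G_y)(r-\langle y,z_0\rangle).\tag{10}$$

Let $s_A$ be a point of $\eta\mathbb Z$ nearest to $\langle y_A,z_0\rangle$, and put $\Delta(y)=\langle y,z_0\rangle-s_A$. On $Y$ we have $|\Delta|\le3\kappa^2\eta$. Taylor's formula gives

$$G_y(r-\langle y,z_0\rangle)=\sum_{p<D}\frac{(-\Delta(y))^p}{p!}G_y^{(p)}(r-s_A)+\partial_r^NE(y,r),\tag{11}$$

where

$$E(y,r)=\frac{(-\Delta(y))^D}{(D-1)!}\int_0^1(1-v)^{D-1}\,G_y^{(D-N)}\big(r-s_A-v\Delta(y)\big)\,dv.$$

For $i\in A$, define

$$W_{ij}=\operatorname{span}\big\{(g_{y_i}*G_{y_i}^{(p)})(\cdot-s'):\ p<D,\ s'\in\eta\mathbb Z,\ |s'|\le\kappa+1\big\}.$$

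Its dimension is $O(D\kappa/\eta)$. By eqs. 10 and 11, it remains to find $\nu$ satisfying eq. 8 and

$$R_{y_i}\nu=\begin{cases}g_{y_i}*\partial_r^NE(y_i,\cdot)&i\in A,\\0&i\notin A.\end{cases}\tag{12}$$

**The remainder is small.** Put $H(y,r)=E(y,r+\langle y,z_A\rangle)$ and $r_0=\langle y_A,z_0-z_A\rangle$. For $y\in Y$, the function $G_y^{(D-N)}$ is supported in $[-2a,2a]$. Hence $H(y,r)$ vanishes unless $|r-r_0|\le2a+6\kappa^2\eta\le3a$.

We claim that every partial derivative of $H$, of order at most $N$ in $r$ and at most $\kappa$ in $y$, is bounded on $Y\times\mathbb R$ by

$$\kappa^{O(D)}\eta^{D-\kappa}.\tag{13}$$

Indeed, up to a factor of modulus at most one, $H$ is an average of functions

$$\Delta(y)^D\,(a\|y\|)^{N-D}\,G^{(D-N)}\Big(\frac{L(y,r)}{a\|y\|}\Big),$$

where $L$ is affine with gradient $O(\kappa)$, and $|L|\le2a$ on the support. The function $G$ is of class $C^{2D}$, and by Leibniz's rule its derivatives up to that order are bounded by $\kappa^{O(D)}$. On $Y$, the derivatives of order $l$ of $1/\|y\|$ are bounded by $(O(l))^l$. Also $1/a\le\kappa^{O(1)}$. The product and chain rules therefore produce $\kappa^{O(D)}$ terms, each bounded by $\kappa^{O(D)}$ times a power of $|\Delta|$. Each differentiation in $y$ removes at most one factor $\Delta$, so this power is at least $D-\kappa$. This proves the claim.

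**Interpolation.** For each $r$, let $K(\cdot,r)$ be the interpolant of $H(\cdot,r)$ at the points $y_i$, $i\in A$, given by eq. 7. It has degree less than $\kappa$ in $y$. Its coefficients are $C^N$ functions of $r$, supported in $|r-r_0|\le3a$.

Call the sum of the absolute values of the coefficients of a polynomial its *length*. Length is submultiplicative. The $l$-th term of eq. 7 expands into at most $m^l$ products of $l$ factors, each of length at most 3. So the length of $\partial_r^pK(\cdot,r)$, for $p\le N$, again satisfies a bound of the form (13).

To remove the effect on the other indices, define

$$I(y)=1-\prod_{i\in A}\Big(1-\prod_{l\notin A}L_{il}(y)\Big),\qquad L_{il}(y)=1-\frac{\langle y-y_i,\,y_l-y_i\rangle}{\|y_l-y_i\|^2}.$$

Since $L_{il}(y_i)=1$ and $L_{il}(y_l)=0$, we have $I(y_i)=1$ for $i\in A$ and $I(y_l)=0$ for $l\notin A$. The degree of $I$ is at most $\kappa^2$. By eq. 9, its length is at most $(\kappa^{O(1)}/\eta)^{\kappa^2}$.

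Write

$$P(y,r)=I(y)K(y,r)=\sum_{|\alpha|\le N}y^\alpha P_\alpha(r).$$

As $D-\kappa-\kappa^2\ge D/2$, we obtain

$$\sum_\alpha|P_\alpha^{(p)}(r)|\le\kappa^{O(D)}\eta^{D/2}\qquad(p\le N).\tag{14}$$

**The correction.** Set

$$\nu(t,z)=\sum_{|\alpha|\le N}P_\alpha^{(N-|\alpha|)}(t)\,(\partial^\alpha B)(z-z_A).$$

Integration by parts in $z$ gives, for every $y$,

$$R_y\nu(r)=\int(\partial_r^NP)\big(y,\,r-\langle y,z\rangle\big)\,B(z-z_A)\,dz.$$

Now $P(y_i,\cdot)$ equals $E(y_i,\cdot+\langle y_i,z_A\rangle)$ for $i\in A$, and vanishes for $i\notin A$. This proves eq. 12.

On the support of $\nu$ we have $|t-r_0|\le3a$ and $\|z-z_A\|\le a$. Thus $|q_{i_A}(t,z)-\langle y_A,z_0\rangle|\le4a=\gamma$, which is the support condition in eq. 8.

Finally, $|\partial^\alpha B|\le\kappa^{O(D)}B(0)$ for $|\alpha|\le N$. For $\|z\|\le a$, restrict the integral defining $B*B(z)$ to the ball of radius $a/4$ around $z/2$. The ball of radius $a$ has volume at least $1/B(0)$, so

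$$\chi(z)\ge(7/16)^{4D}\,4^{-m}\,B(0).$$

Together with eq. 14, this gives

$$|\nu(t,z)|\le\big(\kappa^{O(1)}\eta^{1/2}\big)^D\chi(z-z_A).$$

Since $T\le\kappa^{O(1)}$, a large enough absolute constant $C$ makes the factor at most $1/(8T)$. With this choice, $\dim W_{ij}\le\kappa^{O(1)}$. □

### 5.4 Assembling the Measure

**Proposition 5.4.** *There is an absolute constant $C_0$ with the following property. For any $w_1,\dots,w_k\in\mathbb R^m$ there exist*

1. *a family $\mathcal U$ of at most $\kappa^{C_0}$ subsets of $\{0,1\}^m$, each of density at least $\kappa^{-C_0}$, and*
2. *spaces $V_1,\dots,V_k$ of signed measures on $\mathbb R$, each of dimension at most $\kappa^{C_0}$,*

*such that, whenever $S\subset\{0,1\}^m$ meets every member of $\mathcal U$, there is a probability measure supported within distance $\tau$ of $S$ under which the law of $\langle w_i,x\rangle$ lies in $V_i$ for all $i$.*

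*Proof.* Let $\mathcal U$ be the family of witness sets. Given $S$, form the tubes of section 5.2, and write their sum as a signed sum of at most $4T$ steps.

Apply Lemma 5.3 to each step. For $z_i$, take the center of the tube of index $i$ given by Lemma 5.2. By eq. 8, each correction is bounded by $1/(8T)$ times one of the tubes, and each tube receives at most $4T$ corrections. The corrected sum therefore lies between $1/2$ and $3/2$ times the sum of the tubes. After normalization, it is a probability density with the required support.

Its $i$-th projection is an integrable element of $\sum_{j,s}W_{ij}(\cdot-s)$, where $s$ runs over the ends of the tubes with index $j$. This space has dimension $\kappa^{O(1)}$ and does not depend on $S$. Let $V_i$ consist of its integrable elements. □

## 6 Minimum Number of Ridge Units

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all large $m$ and all $\tau\in[2^{-cm},1/4]$, a sum of ridge units that solves $\mathrm{IP}(m,\tau)$ has at least $2^{cm}$ terms.*

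*Proof.* Let $F(x,x')=\sum_{i\le k}\varphi_i(\langle w_i,x\rangle+\langle w_i',x'\rangle)$ solve the problem. It suffices to show that $\kappa\ge2^{\Omega(m)}$. Put $p=\lfloor m/3\rfloor$. If $2^p<20\kappa^{2C_0}$ we are done, so assume the opposite. Proposition 5.4 gives a family $\mathcal U$ for the $w_i$ and a family $\mathcal U'$ for the $w'_i$.

Let $E_0,E_1,E_2$ be coordinate subspaces of $\mathbb F_2^m$ of dimension $p$, on disjoint sets of coordinates. Let $Q$ be a uniformly random invertible matrix over $\mathbb F_2$. For nonzero $\bar u,\bar v\in E_0$, put

$$S_{\bar u}=Q(\bar u+E_1),\qquad S'_{\bar v}=Q^{-\top}(\bar v+E_2).$$

Then $u\cdot v\equiv\bar u\cdot\bar v \pmod 2$ for all $u\in S_{\bar u}$ and $v\in S'_{\bar v}$.

The matrix $Q$ sends any two distinct nonzero vectors to a uniformly random pair of distinct nonzero vectors. So, for $U\in\mathcal U$, the count $|S_{\bar u}\cap U|$ has mean at least $2^{p-1}\kappa^{-C_0}$ and variance at most its mean. By Chebyshev's inequality and a union bound, $S_{\bar u}$ misses some member of $\mathcal U$ with probability at most $2\kappa^{2C_0}2^{-p}\le1/10$. The same holds for $S'_{\bar v}$ and $\mathcal U'$.

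By Markov's inequality, we can fix $Q$ so that at least half of the sets $S_{\bar u}$ meet every member of $\mathcal U$, and at least half of the sets $S'_{\bar v}$ meet every member of $\mathcal U'$. This leaves at least $2^{p-2}$ sets of each kind. Let $\mu_{\bar u}$ and $\mu'_{\bar v}$ be the measures that Proposition 5.4 gives for them.

The average $\iint F\,d\mu_{\bar u}\,d\mu'_{\bar v}$ has the strict sign $(-1)^{\bar u\cdot\bar v}$. This sign matrix is a submatrix of a matrix of norm $2^{p/2}$. By Theorem 2.1, the matrix of averages has rank at least $2^{p/2-2}$. By Lemma 4.2, its rank is at most $k\kappa^{C_0}$. Hence $\kappa^{C_0+1}\ge2^{p/2-2}$. □

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for all large $d$, the least number of ridge units whose sum solves real parity lies between $2^{cd}$ and $2^{d-1}$.*

*Proof.* A ridge unit composed with an affine map is a ridge unit. The lower bound thus follows from Lemma 4.1 and Theorem 6.1. The upper bound is the polarization identity

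$$x_1\cdots x_d=\frac1{2^{d-1}d!}\sum_{\epsilon\in\{\pm1\}^d,\ \epsilon_1=1}\epsilon_1\cdots\epsilon_d\,\langle\epsilon,x\rangle^d.\qquad\square$$

**Remark 6.3.** One more layer removes the curse. With $d$ threshold units, compute $n(x)=\sum_j1[x_j<0]$. With $d$ more, compute

$$\operatorname{parity}(x)=1+2\sum_{l=1}^d(-1)^l\,1[n(x)\ge l].$$

Theorem 6.2 is therefore an exponential separation between one and two hidden layers for classification.

**Remark 6.4.** Some lower bound on $\tau$ is necessary in Theorem 6.1. If $\tau\le2^{-2m-2}$, the vector $(1,2,4,\dots,2^{2m-1})$ maps the neighborhoods of distinct Boolean inputs to disjoint intervals, and one ridge unit solves the problem.

**Remark 6.5.** In Theorem 6.2, the number $1/6$ in the definition of $X_d$ may be replaced by any fixed positive $\gamma_0<1/3$. Take $m=d$ and use the map $\xi_j=\lambda(\frac32-x_j-x_j')$, with $2\gamma_0<\lambda<2/3$ and $\tau$ a small constant.

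## 7 Radial Kernels of Arbitrary Shape

The proof of Lemma 5.3 relies on the linearity of the $q_i$. For radial units we use a simpler construction, which needs separated centers.

**Lemma 7.1.** *Let $m\ge3$ and $\kappa\ge k+m+1/\tau$. Let $c_1,\dots,c_k\in\mathbb R^m$ have norms at most $\kappa$ and mutual distances at least $1/\kappa$, and put $q_i(x)=\|x-c_i\|^2$. There is $\eta\ge\kappa^{-O(1)}$ with the following property. For each $u\in\{0,1\}^m$, the ball of radius $\tau$ around $u$ carries a probability measure under which every $q_i$ has a density that is constant between consecutive points of $\eta\mathbb Z$.*

*Proof.* By the slab estimate, there is a point $x_0$ within $\tau/2$ of $u$ whose distance to every center, and to every line through two centers, is at least $\kappa^{-O(1)}$. The gradients $g_i=2(x_0-c_i)$ then have norms, and span pairwise areas, at least $\kappa^{-O(1)}$.

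We restrict to a plane through $x_0$. Choose a unit vector $e_1$ with all $|\langle g_i,e_1\rangle|\ge\kappa^{-O(1)}$. For $i\neq j$, the vectors $\langle g_i,e_1\rangle g_j-\langle g_j,e_1\rangle g_i$ are orthogonal to $e_1$ and have norms at least $\kappa^{-O(1)}$. Choose a unit vector $e_2\perp e_1$ whose inner products with them are at least $\kappa^{-O(1)}$ in absolute value. Replace the $g_i$ by their projections on the span of $e_1$ and $e_2$. For $\zeta$ in this plane,

$$q_i(x_0+\zeta)=q_i(x_0)+\langle g_i,\zeta\rangle+\|\zeta\|^2,\qquad|\det(g_i,g_j)|\ge\kappa^{-O(1)}\quad(i\ne j).$$

Let $\ell=\kappa^{-C}$, with $C$ a large absolute constant, and let $\eta\le\ell^2$. Let $I_j$ be an interval whose endpoints belong to $\eta\mathbb Z$ and lie within $\eta$ of $q_j(x_0)\pm\ell\|g_j\|$.

Write $(s,p)$ for the orthonormal coordinates of $\zeta$ along and across $g_j$. For $t\in I_j$, the equation $q_j=t$ reads

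$$\|g_j\|s+s^2+p^2=t-q_j(x_0).$$

Its small solution $s=s(p)$, for $|p|\le\ell^2$, is an arc inside the ball, on which

$$|s|\le\ell+\kappa^{O(1)}\ell^2,\qquad|s'|\le\kappa^{O(1)}\ell^2,\qquad|s''|\le\kappa^{O(1)}.$$

These implied constants do not depend on $C$. Let $\pi_{j,t}$ be the probability measure on the arc under which $p$ has density $\ell^{-2}(1-|p|/\ell^2)_+$.

Fix $i\ne j$. The cosine of the angle between $g_i$ and $g_j$ is at most $1-\kappa^{-O(1)}$ in absolute value. For $C$ large enough, $q_i$ therefore maps the arc into $I_i$. Along the arc we also have $|dq_i/dp|\ge\kappa^{-O(1)}$ and $|d^2q_i/dp^2|\le\kappa^{O(1)}$. Fix such a $C$. Under $\pi_{j,t}$, the function $q_i$ then has a density $\psi_{ij}(\cdot,t)$ that is supported in $I_i$ and is $\Lambda$-Lipschitz, where $\Lambda=\kappa^{O(1)}$ does not depend on $\eta$.

For $h_j\in L^\infty(I_j)$, consider the measure

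$$\mu=\sum_j\int_{I_j}(1+h_j(t))\,\pi_{j,t}\,dt.$$

Under $\mu$, the density of $q_i$ vanishes outside $I_i$, and on $I_i$ it equals

$$1+h_i+\sum_{j\ne i}\Psi_{ij}(1+h_j),\qquad\text{where }\Psi_{ij}h=\int_{I_j}h(t)\,\psi_{ij}(\cdot,t)\,dt.$$

Let $\mathcal A$ denote averaging over the intervals of the grid $\eta\mathbb Z$. Since $|I_j|\le1$, the operator $(\mathcal A-\mathrm{Id})\Psi_{ij}$ has norm at most $\eta\Lambda$ on $L^\infty$. Take $\eta=\min\{\ell^2,1/(3k\Lambda)\}$. By the contraction principle, the system

$$h_i=(\mathcal A-\mathrm{Id})\sum_{j\ne i}\Psi_{ij}(1+h_j)$$

has a solution with all $\|h_i\|_\infty\le1/2$. For this solution $\mu$ is positive, and the density of $q_i$ on $I_i$ is $1+\mathcal A\sum_{j\ne i}\Psi_{ij}(1+h_j)$. It remains to normalize $\mu$. □

**Theorem 7.2.** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Suppose that $\sum_{i\le k}\varphi_i(\|x-c_i\|)$ solves real parity, that $\|c_i\|\le2^{cd}$, and that $\|c_i-c_j\|\ge2^{-cd}$ for $i\ne j$. Then $k\ge2^{cd}$.*

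*Proof.* Let $f$ be this sum, and put $\kappa=k+d+72+2^{cd}$. We first make sure that the centers remain separated when they are projected as in eq. 4.

Let $e_0$ be a unit vector in the subspace along which $x$ moves $\xi(x,x')$. By the slab estimate, there is a unit vector $e$ with $\|e-e_0\|\le1/(100\kappa)$ and $|\langle e,c_i-c_j\rangle|\ge\kappa^{-O(1)}$ for all $i\ne j$. Let $\mathcal R$ be the rotation taking $e_0$ to $e$ in the plane they span. It moves points of $[-1,1]^d$ by at most $1/100$.

By Lemma 4.1, $F=f\circ\mathcal R\circ\xi$ solves $\mathrm{IP}(m,1/72)$. By eq. 4,

$$F(x,x')=\sum_i\tilde\varphi_i\big(\|x-\bar c_i\|^2+\|x'-\bar c_i'\|^2\big)$$

for suitable profiles $\tilde\varphi_i$. The $\bar c_i$ have norms at most $\kappa^{O(1)}$. By the choice of $e$, their mutual distances are at least $\kappa^{-O(1)}$.

Lemma 7.1, applied with a fixed power of $\kappa$, gives a measure $\mu_u$ near each vertex $u$. For each $i$, the laws of $\|x-\bar c_i\|^2$ under these measures span a space of dimension $\kappa^{O(1)}$. Let $\mu'_v$ be the point mass at $v$. Lemma 4.2 and Theorem 2.1 give $\kappa^{O(1)}\ge2^{m/2}$. The exponent does not depend on $c$, so the theorem follows when $c$ is small enough. □

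**Remark 7.3.** Units with the same center can be merged, and a bias can be absorbed in a profile. Moreover, $2^{cd}$ independent uniform points of $X_d$ are $2^{-cd}$-separated with probability tending to one. With such a training set, no choice of radial kernels, widths and coefficients solves real parity from fewer than $2^{cd}$ examples, even if the choice is made with full knowledge of the target.

## 8 Conclusion

On exact bits, the hardness of parity for kernel machines depends on the kernel and on the position of the centers. On real inputs with margin $1/6$, it holds for every single layer of ridge units, and for every single layer of radial units with separated centers of at most exponential norm. Locality plays no role in the proofs, and a second hidden layer reduces the size from exponential to linear.

Three questions remain open here. We have not removed the conditions on the centers for general radial profiles. We do not treat parity with a margin of $1/3$ or more. Finally, like the parity bound that motivated them, our results concern classification without error, and they do not cover classifiers that may fail on a constant fraction of the inputs.
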